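# Bounding Computations: Sharp Tails for Optimal Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that pays $c$ for each simulation of an action must decide how long to keep simulating. Hay, Russell, Tolpin and Shimony showed that, with one uncertain Bernoulli arm, the optimal policy stops within about $1/(4c)$ samples. We extend their bound to a tail bound on the much shorter scale $c^{-2/3}$, with no dependence on the number of arms. For Bernoulli arms with beta priors, the probability that the optimal policy samples any arm more than $n$ times is at most $\exp(5-5c^2n^3)$. The best possible asymptotic coefficient of $c^2n^3$ is exactly $8\pi^2/3$. In the one-armed problem with known value $\lambda$, the coefficient is exactly $2\pi^2/(3\lambda(1-\lambda))$. For arbitrary priors, where no deterministic bound exists, we prove the bound $\exp(11-c^{2/3}n/2)$ and show that it is optimal up to its constants.

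## 1 Introduction

Many decision procedures estimate the values of the available actions, or *arms*, by simulation. If each simulation costs $c$, the choice of what to simulate and when to stop is itself a decision problem, the Bayesian *selection problem*. This paper asks how much computation its optimal policy devotes to an arm. The answer tells us how long the agent deliberates, and how much of the state space matters when computing its policy.

Hay et al. (2012) formulated metalevel control in these terms. Their main sampling bound (Theorem 10 of that paper) concerns a Bernoulli arm with a uniform prior, competing against a known value $\lambda$. The optimal policy stops once the sample count reaches $\lambda(1-\lambda)/c-3$. They state without proof that a finite bound also holds for several Bernoulli arms, and Hay (2016) develops the theory further. We therefore claim no novelty for worst-case bounds of order $1/c$ per arm. For general priors, Hay et al. bound the expected number of samples by the value of perfect information divided by $c$, and show that the actual number can be unbounded. Deterministic bounds also appear in Ray (1965), Mann and Bratcher (1979), and Chick and Frazier (2012); Chick et al. (2026) give a recent account of the last line of work. Berk et al. (1981) prove that a class of Bayes tests have exponentially bounded stopping times.

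A second line of work studies the one-dimensional problem through a diffusion (Chernoff, 1961; Moriguti and Robbins, 1962). There the natural time scale is $c^{-2/3}$, and after a long time $n$ the continuation interval for the posterior mean has width of order $1/(cn^2)$ (Bather, 1962; Breakwell and Chernoff, 1964; Fudenberg et al., 2015). This boundary suggests a tail that is exponential in $c^2n^3$. For many arms, Harding and Kandasamy (2025) design a nearly minimax algorithm with per-arm caps of order $c^{-2/3}$. Their guarantee does not describe the Bayes-optimal policy.

With several uncertain arms, the optimal policy has no known explicit form, and in general it is not an index policy (Hay et al., 2012). The value of perfect information can also remain large after one arm has been sampled many times, because the others may be almost unexplored. We avoid both obstacles by comparing the optimal policy with copies of itself that run on manufactured samples.

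In Section 2 this comparison recovers the bound of Hay et al. and gives the tail $\exp(5-5c^2n^3)$ for any number of arms. Section 3 treats arbitrary priors. Section 4 finds the exact constant in the exponent, and shows that no collection of beta arms has a smaller constant than a single arm competing against $\lambda=1/2$. To our knowledge, these are the first tail bounds on the scale $c^{-2/3}$ for the optimal policy with many arms.

## 2 Sampling bounds for beta priors

We use the independent-actions model of Hay et al. (2012), with the computations of each arm performed in order.

**Definition 1.** *A **selection problem** consists of a cost $c>0$ and $k$ mutually independent arms. Arm $i$ consists of a utility $U_i\in[0,1]$ and samples $X_{i1},X_{i2},\dots$, each taking countably many values. A **policy** repeatedly observes the next sample of an arm of its choice, and eventually stops and selects an arm $J$. Its value is $\mathbb E[U_J-cN]$, where $N=\sum_iN_i$ and $N_i$ counts the samples taken from arm $i$. Its **depth** is $H=\max_iN_i$.*

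A state is a history of outcomes with positive probability. An *optimal policy* is a deterministic policy that maximizes the value from every state. One exists because the action sets are finite (Puterman, 1994, Chapter 7), and private randomization cannot improve on it. Throughout, $J$, $N_i$ and $H$ refer to an optimal policy, with ties broken arbitrarily. Comparison with stopping immediately gives $\mathbb EN\le1/c$.

A *known arm* has constant utility and constant samples. A *beta arm* has a beta prior on $U_i$ and, given $U_i$, i.i.d. Bernoulli$(U_i)$ samples. Its *weight* is the sum of the two beta parameters, so a *uniform arm* has weight 2. The *one-armed model* has one uniform arm and one known arm of value $\lambda$. (Hay et al. take the utility to be one further Bernoulli draw, which changes no policy's value.)

Write
$$M_{i,m}=\mathbb E[U_i\mid X_{i1},\dots,X_{im}],\qquad q_{i,n}=P(N_i>n),\qquad T_{i,n}=\mathbb E(N_i-n)^+,$$
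and let $q_n=\sum_iq_{i,n}$ and $T_n=\sum_iT_{i,n}$. Since $T_n=\sum_{m\ge n}q_m$ and $q_m$ is nonincreasing,
$$T_{n+1}=T_n-q_n,\qquad P(H>n)\le q_n\le\frac{T_m}{n-m+1}\quad(m\le n).\tag{1}$$

For a fixed arm $i$, let $\mathcal G_m$ be generated by its first $m$ samples and all variables of the other arms. Then $M_{i,m}=\mathbb E[U_i\mid\mathcal G_m]$, the count $N_i$ is a stopping time for $(\mathcal G_m)$, and $J$ is $\mathcal G_{N_i}$-measurable.

Simulating an observation instead of buying it is a familiar device in stochastic optimization. Here it shows that the late samples of each arm must pay for themselves through that arm's own contribution to the reward.

**Lemma 2.** *Fix $n\ge0$ and let $A_i=\{J=i,\ N_i>n\}$. Then*
$$cT_{i,n}\le\mathbb E[(U_i-M_{i,n})1_{A_i}]=\mathbb E[(M_{i,N_i}-M_{i,n})1_{A_i}].$$

*Proof.* A competitor runs the optimal policy, but answers each request for a sample of arm $i$ beyond the $n$th with a private draw. The draw comes from the predictive distribution given all earlier answers for that arm. The answers, jointly with the other arms, have the same law as in the original problem. The competitor therefore saves $cT_{i,n}$, and the expected rewards and costs of the other arms are unchanged.

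Given $\mathcal G_n$, the competitor's selection is independent of $U_i$. So it collects $\mathbb E[M_{i,n}1_{J=i}]$ from arm $i$ in place of $\mathbb E[U_i1_{J=i}]$. By optimality, the loss is at least the saving. The event $\{J=i,N_i\le n\}$ belongs to $\mathcal G_n$ and contributes nothing to the loss. This proves the inequality, and the equality follows by conditioning on $\mathcal G_{N_i}$. □

**Lemma 3.** *If $\mathbb E[(M_{i,m+1}-M_{i,m})^2\mid\mathcal G_m]\le v$ for all $m\ge n$, then*
$$T_{i,n}\le\frac v{c^2}\min\Big\{\frac{q_{i,n}}4,\ P(J=i)\Big\}.$$

*Proof.* The variable $D=(M_{i,N_i}-M_{i,n})1_{N_i>n}$ has mean zero, and $\mathbb ED^2\le vT_{i,n}$ by orthogonality of martingale increments. By Lemma 2,
$$cT_{i,n}\le\mathbb E[D1_{A_i}]=\mathbb E\big[D\,(1_{A_i}-\tfrac121_{N_i>n})\big].$$
Cauchy–Schwarz bounds the two expectations by $(vT_{i,n}P(J=i))^{1/2}$ and $(vT_{i,n}q_{i,n}/4)^{1/2}$, respectively. □

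In particular, known arms are never sampled. The first bound in Lemma 3 gives a recursion for the tail. The second removes the number of arms, because the probabilities $P(J=i)$ sum to one.

**Theorem 4.** *Suppose that every arm is known or is a beta arm of weight at least $r\ge0$.*

*(a) An arm that has been sampled $n$ times is sampled again only if $n\le1/(4c)-r-1$. The factor $1/4$ can be replaced by $\lambda(1-\lambda)$ in the one-armed model, and whenever there is a known arm of value $\lambda\ge1/2$.*

*(b) For $0\le m\le n$,*
$$T_n\le\frac1{4c^2(m+r+1)^2}\prod_{j=m}^{n-1}\big(1-16c^2(j+r+1)^2\big)^+.$$

*(c) For every $n\ge0$,*
$$P(H>n)\le\exp(5-5c^2n^3).$$
*For $n\ge c^{-2/3}$ the same bound holds for $q_n$.*

*Proof.* Consider a beta arm of weight $r_i$ with mean $\mu$ after $m$ samples. A further outcome $X$ moves the mean by $(X-\mu)/(m+r_i+1)$. Lemma 3 therefore applies with $v=1/(4(n+r+1)^2)$, and summing over arms gives
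$$16c^2(n+r+1)^2\,T_n\le q_n,\qquad 4c^2(n+r+1)^2\,T_n\le1.\tag{2}$$
Since $q_n\le T_n$, the first inequality proves the first claim of (a). The two inequalities, together with $T_{n+1}=T_n-q_n$, prove (b).

For (c), let $h=c^{-2/3}$ and take $m=\lfloor h/2\rfloor$ in (b). For $n\ge h/2$,
$$T_n\le h\exp\big(-\tfrac{16}3c^2(n^3-m^3)\big)\le2h\exp\big(-\tfrac{16}3c^2n^3\big).$$
For $n\ge h$, Equation (1) gives $q_n\le50\,T_{\lceil0.98n\rceil}/h\le100\,e^{-5c^2n^3}$, because $\frac{16}3(0.98)^3>5$. Also $100<e^5$. For $n<h$ the bound on $P(H>n)$ exceeds one.

It remains to prove the second claim of (a). Suppose there is a known arm of value $\lambda\ge1/2$. On $A_i$ we have $M_{i,N_i}\ge\lambda$, and the competitor of Lemma 2 may select the known arm instead of $i$ when $M_{i,n}<\lambda$. Hence
$$cT_{i,n}\le\mathbb E[(M_{i,N_i}\vee\lambda-M_{i,n}\vee\lambda)1_{A_i}]\le\sum_{m\ge n}\mathbb E\big[1_{N_i>m}(M_{i,m+1}\vee\lambda-M_{i,m}\vee\lambda)^+\big].$$
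Given $\mathcal G_m$ with $M_{i,m}=\mu$, the positive part has expectation $\mu(\mu'\vee\lambda-\mu\vee\lambda)$, where $\mu'=\mu+(1-\mu)/(m+r_i+1)$. This is nondecreasing for $\mu\le\lambda$ and decreasing for $\mu\ge\lambda$. Thus $cT_{i,n}\le T_{i,n}\lambda(1-\lambda)/(n+r+1)$, as required. In the one-armed model, the case $\lambda<1/2$ follows by exchanging successes and failures, since $\mu\vee\lambda=\mu+\lambda-1+(1-\mu)\vee(1-\lambda)$ and the mean is a martingale. □

With $r=2$, part (a) gives the threshold of Hay et al. Part (c) shows how rarely that threshold is approached. For $c=10^{-6}$ the threshold allows about 250,000 samples per arm. The probability that any arm receives more than 20,000 is below $10^{-15}$, however many arms there are.

## 3 Sampling bounds for arbitrary priors

Example 3 of Hay et al. (2012) shows that a two-point prior can make the number of samples unbounded. Does the scale $c^{-2/3}$ survive for such priors? Call an arm *i.i.d.* if, given some latent variable, its samples are i.i.d. in $[0,1]$ with mean $U_i$. The prior on the latent variable is unrestricted and may differ between arms.

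**Theorem 5.** *If every arm is i.i.d., then for every $n\ge0$,*
$$P(H>n)\le\exp\big(11-\tfrac12c^{2/3}n\big).$$

*Proof.* If $c>1$ the policy stops immediately, so assume $h=c^{-2/3}\ge1$.

Let $\ell<n$ and $u=n-\ell$. Let $Z$ be $U_i$ minus the average of samples $\ell+1,\dots,n$ of arm $i$. Conditioning on the latent variable gives $\mathbb E[Z^2\mid\mathcal G_\ell]\le1/(4u)$ and, by Hoeffding's lemma, $\mathbb E[e^{sZ}\mid\mathcal G_\ell]\le e^{s^2/(8u)}$ for all real $s$. The error $Y_i=U_i-M_{i,n}$ equals $Z-\mathbb E[Z\mid\mathcal G_n]$. Orthogonal projection gives the first of the following bounds, and Cauchy–Schwarz with Jensen's inequality gives the second:
$$\mathbb E[Y_i^2\mid\mathcal G_\ell]\le\frac1{4u},\qquad\mathbb E[e^{sY_i}\mid\mathcal G_\ell]\le e^{s^2/(2u)}.\tag{3}$$

We first show that few arms reach depth of order $h$. Take $n=2\ell$ in Lemma 2. Since $A_i\subseteq\{N_i>\ell\}\in\mathcal G_\ell$,
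$$cT_{2\ell}\le\sum_i\Big(\frac{q_{i,\ell}}{4\ell}\Big)^{1/2}P(J=i)^{1/2}\le\Big(\frac{q_\ell}{4\ell}\Big)^{1/2}.\tag{4}$$
For $\ell=3^j$ put $a_j=c^2\ell^3q_\ell$. Equation (1) gives $q_{3\ell}\le T_{2\ell}/\ell$, so $a_{j+1}\le13.5\sqrt{a_j}$. Also $a_0\le c^2\mathbb EN\le1$. By induction, $a_j\le183$ for every $j$. Now fix $\ell$ to be the power of 3 in $[h,3h)$. Then $q_\ell\le183$, and (4) gives $T_{2\ell}\le7h$.

Next let $n\ge2\ell$, so that $u\ge h$, and put $t=ch=h^{-1/2}$. Using $y^+\le e^{sy}/s$ and (3) with $s=ut$,
$$\mathbb E[(Y_i-t)^+\mid\mathcal G_\ell]\le\frac{e^{-ut^2/2}}{ut}\le t\,e^{-u/(2h)}.$$
We have $Y_i1_{A_i}\le t1_{N_i>n}+(Y_i-t)^+1_{N_i>\ell}$. Summing Lemma 2 over arms therefore gives $T_n\le hq_n+183h\,e^{-u/(2h)}$, and so
$$T_{n+1}\le(1-1/h)\,T_n+183\,e^{-(n-2\ell)/(2h)}.$$
Since $1-1/(2h)\le e^{-1/(2h)}$, induction yields $T_n\le366h\,e^{-(n-2\ell)/(2h)}$ for $n\ge2\ell$. For $n\ge3\ell$, Equation (1) now gives
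$$q_n\le T_{n-\ell}/h\le366\,e^{9/2}e^{-n/(2h)}\le e^{11-n/(2h)}.$$
For $n<3\ell$ the claimed bound exceeds one. □

Only the constants in Theorem 5 can be improved.

**Example 1** (Two-point prior). Let a known arm have value $1/2$, and let a Bernoulli arm have utility $1/2\pm\epsilon$ with equal probabilities, where $\epsilon=2c^{1/3}$ and $c\to0$. If $W$ is the number of successes minus the number of failures, the posterior mean is $1/2+\epsilon\tanh(\alpha W)$, where $\alpha=\operatorname{artanh}(2\epsilon)$. Put $w=\lceil1/(4\epsilon)\rceil$.

From a state with $|W|\le w$, sample until $|W|=2w$. Each sample increases $W^2$ by at least 1 in expectation, so the expected cost is at most $4cw^2$. The gain over stopping is at least
$$\frac\epsilon2\big(\tanh2\alpha w-\tanh\alpha w\big)-4cw^2=\epsilon\Big(\frac{\tanh1-\tanh\frac12}2-\frac1{32}+o(1)\Big)>0.$$
So the optimal policy continues while $|W|\le w$.

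Every sequence of $n$ outcomes has probability at least $2^{-n}(1-4\epsilon^2)^{n/2}$. A fair walk stays in $[-w,w]$ for $n$ steps with probability at least $\cos^n\omega$, where $\omega=\pi/(2w+2)$. Indeed, $\cos(\omega W_m)/\cos^m\omega$ is a martingale that vanishes on exit. Since $8+8\pi^2<90$, we conclude that for all small $c$ and all $n$,
$$P(H>n)\ge\big(\sqrt{1-4\epsilon^2}\,\cos\omega\big)^n\ge\exp(-90\,c^{2/3}n).$$

The tail bounds also shorten backward induction.

**Corollary 6.** *Let $0<\delta\le1/2$. Allowing at most $n$ samples per arm lowers the optimal value by at most $\delta$, provided that*

- *$n\ge c^{-2/3}\big(1+\frac15\log\frac1\delta\big)^{1/3}$ for beta and known arms, or*
- *$n\ge c^{-2/3}\big(22+2\log\frac1\delta\big)$ for i.i.d. arms.*

*Proof.* Follow the optimal policy, but stop if it asks to exceed the cap. This saves cost, and it loses at most 1 in utility on an event of probability at most $\delta$. □

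The one-armed model can thus be solved to accuracy $\delta$ on $O(c^{-4/3}\log^{2/3}(1/\delta))$ states, compared with the $O(c^{-2})$ states of the exact solution in Hay et al.

## 4 The exact exponent

We return to beta arms and determine the best constant in Theorem 4(c). The range of interest lies between the scales $c^{-2/3}$ and $c^{-1}$.

**Theorem 7.** *Let $c\to0$, and let $n=n(c)$ satisfy $cn\to0$ and $c^2n^3/\log(1/c)\to\infty$. Put*
$$I=\frac{-\log P(H>n)}{c^2n^3}.$$

*(a) If every arm is a beta arm or known, then $\liminf I\ge8\pi^2/3$. The number of arms and their priors may vary arbitrarily with $c$.*

*(b) In the one-armed model with fixed $\lambda\in(0,1)$,*
$$I\to\frac{2\pi^2}{3\lambda(1-\lambda)}.$$
*In particular, the constant in (a) is attained at $\lambda=1/2$.*

*(c) For any fixed number $k\ge2$ of uniform arms, $\limsup I\le64\pi^2/3$.*

Sections 4.1 and 4.2 bound $P(H>n)$ from above, and Section 4.3 bounds it from below.

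### 4.1 Compressing computations

The competitor of Lemma 2 discards samples entirely. A better competitor imitates $m$ samples using $\rho^2m$ real ones, and still obtains a fraction $\rho$ of their effect on the posterior mean. As $\rho\to1$, this improves Lemma 2 by a factor of two.

Fix $\rho\in(0,1)$ and $\eta>0$, and define the block length $m=\lfloor\eta/(cn)^2\rfloor$. Then
$$m\to\infty,\qquad m/n\to0,\qquad cm\sim\sqrt{\eta m}/n.$$
Call a state *deep* for a beta arm $i$ if that arm has been sampled $R$ times, where $(1-\rho)n\le R\le n$. In Lemmas 8 and 9 we condition on such a state. The remaining problem is again a selection problem, and the policy is optimal for it.

Let $\mu$ be the posterior mean of arm $i$, and let $r\ge R$ now denote its posterior weight. Let $M_j=\mu+D_j$ be its mean after $j$ further samples. Let $\tau$ be the number of further samples it receives, and let $A=\{J=i\}$. For fixed $\rho$ and $\eta$, all error terms below are uniform over problems, arms and deep states.

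**Lemma 8.** *If $P(\tau\le m)\le(1-\rho)^2$, then $\mathbb E[D_{m\wedge\tau}1_A]\ge(2\rho-o(1))\,cm$.*

*Proof.* Let $\ell=\lfloor\rho^2m\rfloor$. A competitor runs the optimal policy on a virtual sample sequence for arm $i$. It makes the first $m$ virtual samples from $\ell$ real ones, and each later virtual sample from one real one. The virtual sequence will have the correct law and be independent of the other arms. We therefore keep the symbols $M_j,D_j,\tau,A$ for the virtual run, and mark real quantities with a circle.

*The first block.* For $j\in\{\ell,m\}$, let $S_j$ count the successes in $j$ samples, and put $\xi_j=(S_j-j\mu)/\sqrt j$. Then $D_j=\sqrt j\,\xi_j/(r+j)$. Using common uniform variables, couple $S_j$ with a Binomial$(j,\mu)$ variable $B_j$. Since $\operatorname{Var}U_i\le1/(4r)$,
$$\mathbb E(S_j-B_j)^2\le j\,\mathbb E|U_i-\mu|+j^2\operatorname{Var}U_i=o(j).$$
The quadratic Wasserstein distance between the law of $(B_j-j\mu)/\sqrt j$ and $\mathcal N(0,\mu(1-\mu))$ tends to zero uniformly in $\mu\in[0,1]$. Indeed, along any sequence on which $\mu$ converges, the central limit theorem gives convergence in law, and the second moments also converge.

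Hence $S_m$ and $S^\circ_\ell$ have a coupling with $\|\xi_m-\xi^\circ_\ell\|_2=o(1)$. The competitor observes $S^\circ_\ell$, draws $S_m$ from this coupling, and places the $S_m$ successes uniformly at random among $m$ positions. By exchangeability, these virtual samples have the correct law. As $\|\xi_m\|_2=O(1)$ and $m/r\to0$,
$$\|D^\circ_\ell-\rho D_m\|_2=o(\sqrt m/n).\tag{5}$$

*Later samples.* Put $\Delta_j=M_{m+j}-M^\circ_{\ell+j}$. Given the past, the next real outcome $X^\circ$ is Bernoulli$(M^\circ_{\ell+j})$. From it, generate a Bernoulli$(M_{m+j})$ virtual outcome $X$ that differs from $X^\circ$ with probability $|\Delta_j|$.

Let $\mathcal H_j$ be generated by the first $\ell+j$ real samples, the first $m+j$ virtual samples, and the other arms. The virtual samples add no information about the real utility, so $M^\circ_{\ell+j}=\mathbb E[U_i^\circ\mid\mathcal H_j]$. Both means are $\mathcal H$-martingales. Also $\tau'=(\tau-m)^+$ is a stopping time and $A\in\mathcal H_{\tau'}$. From
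$$\Delta_{j+1}-\Delta_j=\frac{X-M_{m+j}}{r+m+j+1}-\frac{X^\circ-M^\circ_{\ell+j}}{r+\ell+j+1}$$
we obtain
$$\mathbb E[(\Delta_{j+1}-\Delta_j)^2\mid\mathcal H_j]\le\frac{2|\Delta_j|}{r^2}+\frac{m^2}{r^4}.$$
Doob's inequality, applied to each mean, gives $\|\sup_j|\Delta_j|\|_2\le2/\sqrt r$. Lemma 3 gives $\mathbb E(\tau-j)^+\le\kappa P(\tau>j)$ for all $j\ge0$, where $\kappa=1/(16c^2r^2)=O(m)$. Taking $j=0$ gives $\mathbb E\tau\le\kappa$, and summing over $j$ then gives $\mathbb E\tau^2\le2\kappa^2$. By Cauchy–Schwarz,
$$\mathbb E(\Delta_{\tau'}-\Delta_0)^2\le\frac2{r^2}\,\|\tau\|_2\,\Big\|\sup_j|\Delta_j|\Big\|_2+\frac{m^2}{r^4}\mathbb E\tau=o(m/n^2).\tag{6}$$
Together, (5) and (6) give $\|\Delta_{\tau'}-(1-\rho)D_m\|_2=o(cm)$.

*Comparison.* From arm $i$, the optimal policy collects $\mathbb E[M_{m+\tau'}1_A]$ using $(m\wedge\tau)+\tau'$ samples. The competitor collects $\mathbb E[M^\circ_{\ell+\tau'}1_A]$ using $\ell+\tau'$ samples. The other arms contribute equally to both. By optimality,
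$$\mathbb E[\Delta_{\tau'}1_A]\ge c\big(\mathbb E[m\wedge\tau]-\ell\big)\ge cm\big(1-(1-\rho)^2-\rho^2\big)=2\rho(1-\rho)\,cm.$$
Thus $\mathbb E[D_m1_A]\ge(2\rho-o(1))cm$. Finally, $D_m-D_{m\wedge\tau}$ vanishes on $\{\tau>m\}$, and $A\cap\{\tau\le m\}$ is determined by the first $m\wedge\tau$ samples and the other arms. Optional stopping gives $\mathbb E[D_m1_A]=\mathbb E[D_{m\wedge\tau}1_A]$. □

### 4.2 The probability of being selected

Lemma 8 forces the conditional probability of selecting arm $i$ to fluctuate while that arm is sampled. This probability is a martingale in $[0,1]$, which limits how long the fluctuation can last. We measure it with the usual cosine test function,
$$\varphi(p)=\cos\big(\rho\pi(p-\tfrac12)\big).$$
On $[0,1]$ we have $\varphi''=-\rho^2\pi^2\varphi$ and $0<\varphi(0)\le\varphi\le1$.

Let $p=P(A)$ in the current deep state. Run the policy until it stops or asks for the $(m+1)$st further sample of arm $i$, and let $p'$ be the conditional probability of $A$ at that moment.

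**Lemma 9.** *Fix $\sigma>0$. If $\eta$ is small enough in terms of $\rho$ and $\sigma$, then for all small $c$, every deep state with $\mu(1-\mu)\le\sigma^2$ satisfies*
$$\mathbb E[\varphi(p')1_{\tau>m}]\le\varphi(p)\exp\big(-2\pi^2\rho^7c^2R^2m/\sigma^2\big).$$

*Proof.* Put $u=cR\sqrt m\le\sqrt\eta$. Since $\mathbb Ep'=p$, concavity gives $\mathbb E\varphi(p')\le\varphi(p)$. If $P(\tau\le m)>(1-\rho)^2$, the left side of the claim is at most $\varphi(p)\big(1-(1-\rho)^2\varphi(0)\big)$, which suffices for small $\eta$.

Otherwise, let $D=D_{m\wedge\tau}$. It has mean zero and is known at the moment that defines $p'$. By Lemma 8,
$$\mathbb E[D(p'-p)]=\mathbb E[D1_A]\ge(2\rho-o(1))\,cm.$$
Since $\mathbb E[M_j(1-M_j)]\le\mu(1-\mu)$, we have $\|D\|_2\le\sigma\sqrt m/R$. The increments of the mean are at most $1/R$ in absolute value, so integrating the Azuma–Hoeffding bound gives $\|D\|_4\le2\sqrt m/R$.

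Choose $\zeta>0$, depending only on $\rho$, so that $\varphi(x)\ge\rho\varphi(y)$ whenever $x,y\in[0,1]$ and $|x-y|\le\zeta$. Let $Z$ be $p'-p$ clipped to $[-\zeta,\zeta]$, and let $z=\|Z\|_2$. Clipping changes the value by at most 1, and occurs with probability at most $z^2/\zeta^2$. Hölder's inequality therefore gives
$$(2\rho-o(1))\,u\le\sigma z+2(z/\zeta)^{3/2}.$$
At $z=2\rho^2u/\sigma$, the right side equals $2\rho^2u+Cu^{3/2}$ with $C=C(\rho,\sigma)$. For small $\eta$ and then small $c$, this is less than the left side. Hence $z\ge2\rho^2u/\sigma$.

Taylor's formula, with the integral remainder restricted to within $\zeta$ of $p$, gives
$$\varphi(p')\le\varphi(p)+\varphi'(p)(p'-p)-\tfrac12\rho^3\pi^2\varphi(p)Z^2.$$
Taking expectations, $\mathbb E\varphi(p')\le\varphi(p)(1-2\pi^2\rho^7u^2/\sigma^2)$. □

*Proof of the lower bounds on $I$ in Theorem 7.* Let $R_j=\lceil(1-\rho)n\rceil+jm$, and let $L$ be the largest index with $R_L\le n$. Apply Lemma 9 successively in the states where the policy asks for sample $R_j+1$ of arm $i$. If $\mu(1-\mu)\le\sigma^2$ in all these states, then
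$$\varphi(0)\,q_{i,n}\le q_{i,R_0}\exp\Big(-\frac{2\pi^2\rho^7c^2}{\sigma^2}\sum_{j<L}mR_j^2\Big).$$
The sum is $(1-(1-\rho)^3+o(1))\,n^3/3$. Theorem 4(c) gives $q_{R_0}\le1$ for small $c$, whatever the number of arms. Summing over $i$, and letting first $c\to0$ and then $\rho\to1$, we get $\liminf I\ge2\pi^2/(3\sigma^2)$. Taking $\sigma^2=1/4$ proves (a).

In the one-armed model, suppose the policy samples in a deep state with $d=|\mu-\lambda|>0$. We have
$$(\mu+D_\tau)\vee\lambda\le\mu\vee\lambda+D_\tau1_{\mu>\lambda}+D_\tau^2/(4d).$$
Comparison with stopping gives $c\,\mathbb E\tau\le\mathbb ED_\tau^2/(4d)\le\mathbb E\tau/(16R^2d)$. Thus $d\le1/(16cR^2)\to0$. Every $\sigma^2>\lambda(1-\lambda)$ is therefore admissible for small $c$, which gives the lower bound in (b). □

### 4.3 Long deliberations

It remains to find enough outcome sequences on which the optimal policy cannot stop. Fix $\lambda,\rho\in(0,1)$ and put $\sigma^2=\lambda(1-\lambda)$. From here on, $m$ is a sample count and $M_m=(S_m+1)/(m+2)$ is the mean of a uniform arm with $S_m$ successes. Define the decreasing sequence
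$$b_m=\min\Big\{\frac\epsilon{\sqrt m},\ \frac{\rho^2\sigma^2}{4cm^2}\Big\}.$$
Apart from the factor $\rho^2$, the second term is the asymptotic diffusion boundary of Bather (1962) and Breakwell and Chernoff (1964). Throughout this subsection, we first take $\epsilon$ sufficiently small, then an integer $m_0$ sufficiently large, and finally $c$ sufficiently small. On the range $m_0\le m\le\epsilon/c$ we have
$$mb_m\ge\min\{\epsilon\sqrt{m_0},\ \rho^2\sigma^2/(4\epsilon)\},\tag{7}$$
which these choices make as large as we wish.

**Lemma 10.** *Suppose a uniform arm has mean $\mu$ after $m$ samples, and let $y$ be the largest posterior mean among the other arms. Stopping is not optimal in either of the following cases:*

*(i) $m<m_0$, and $y$ lies in a compact subset of $(0,1)$ that does not depend on $c$;*

*(ii) $m_0\le m\le\epsilon/c$, $|\mu-\lambda|\le b_m$, and $|\mu-y|\le b_m$.*

*Proof.* In case (i) there are finitely many possible posteriors for the arm's utility $U$, each with full support. So $\mathbb E[U\vee y]-\mu\vee y$ is bounded below by a positive constant. Taking $\lceil c^{-1/2}\rceil$ further samples realizes this gain up to $o(1)$, at cost $o(1)$.

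In case (ii), let $\beta=b_m/\rho$. Sample the arm until its mean is at distance at least $\beta$ from $y$, or until $\lceil\epsilon m\rceil$ samples have been taken. Let $\tau$ be the number taken, and let $x$ and $x'$ be the initial and final distances from $y$.

During this run the mean stays within $3\epsilon$ of $\lambda$, and the sample count stays below $(1+2\epsilon)m$. Each step therefore has conditional variance at least $v=\rho\sigma^2/m^2$, and $v\,\mathbb E\tau\le\mathbb Ex'^2-x^2$. Since $c/v\le1/(4\beta)$, the gain over stopping is
$$\frac{\mathbb Ex'-x}2-c\,\mathbb E\tau\ \ge\ \frac{(\beta-x)^2-\mathbb E(\beta-x')^2}{4\beta}.$$
Here $(\beta-x)^2\ge(1-\rho)^2\beta^2$. Steps have size at most $1/m\le\beta$, so $x'\le2\beta$ and $\mathbb E\tau\le4\beta^2/v\le4\epsilon^2m/(\rho^3\sigma^2)$. By Markov's inequality,
$$\mathbb E(\beta-x')^2\le\frac1{m^2}+\beta^2P(\tau=\lceil\epsilon m\rceil)\le\beta^2\Big(\frac1{(m\beta)^2}+\frac{4\epsilon}{\rho^3\sigma^2}\Big).$$
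By (7) and the choice of $\epsilon$, this is less than $(1-\rho)^2\beta^2$. So the gain is positive. □

The probability of staying in such a region follows from a standard small-deviation argument, as in Mogulskii (1974).

**Lemma 11.** *For $\theta\in\{1/2,1\}$, let $E_\theta$ be the event that a uniform arm has $|M_m-\lambda|\le\theta b_m$ for all $m_0\le m\le n$. Then*
$$-\log P(E_\theta)\le(1+o(1))\,\frac{2\pi^2c^2n^3}{3\rho^{12}\theta^2\sigma^2}.$$

*Proof.* Under the uniform prior, a sequence of $n$ outcomes with $s$ successes has probability
$$\frac1{(n+1)\binom ns}\ge\frac{\lambda^s(1-\lambda)^{n-s}}{n+1}.$$
Since $\log n=o(c^2n^3)$, we may assume that the samples are i.i.d. Bernoulli$(\lambda)$. Put $W_m=S_m-\lambda m$ and $w_m=\theta mb_m$. The event $E_\theta$ holds if $|W_m|\le w_m-1$ for all $m_0\le m\le n$.

Brownian motion with variance $\sigma^2$, killed on leaving $(-1,1)$, has principal eigenvalue $\pi^2\sigma^2/8$ with eigenfunction $\cos(\pi x/2)$. Its eigenfunction expansion and Donsker's theorem give constants $K$ and $u_*$, depending only on $\lambda$ and $\rho$, with the following property. Let $u\ge u_*$ and $L=\lceil Ku^2\rceil$. From any point of $[-u/2,u/2]$, the walk $W$ stays in $(-u,u)$ for $L$ steps and ends in $(-u/4,u/4)$ with probability at least
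$$\exp\Big(-\frac{\pi^2\sigma^2L}{8\rho u^2}\Big).\tag{8}$$
Uniformity in the starting point follows from compactness of $[-1/2,1/2]$.

Define blocks by $t_0=m_0$, $u_j=\rho w_{t_j}$ and $t_{j+1}=t_j+\lceil Ku_j^2\rceil$, continuing while $t_j<n$. As $u_j^2\le\epsilon^2t_j$, we have $t_{j+1}/t_j\le1+2K\epsilon^2$, and $w_m$ varies by at most this factor within a block. Together with (7), this gives, for $t_j\le m\le t_{j+1}$,
$$u_j\ge u_*,\qquad\rho^2w_m\le u_j\le w_m-1,\qquad u_{j+1}\ge u_j/2,\qquad t_{j+1}\le n/\rho.$$
The event $|W_{m_0}|\le1\le u_0/2$ has a positive probability independent of $c$. Starting from it and multiplying (8) over the blocks, we obtain probability at least a constant times $\exp(-\pi^2\sigma^2\Sigma/(8\rho))$, where
$$\Sigma=\sum_j\frac{t_{j+1}-t_j}{u_j^2}\le\frac1{\rho^4\theta^2}\sum_{1\le m\le n/\rho}\Big(\frac1{\epsilon^2m}+\frac{16c^2m^2}{\rho^4\sigma^4}\Big)=(1+o(1))\frac{16c^2n^3}{3\rho^{11}\theta^2\sigma^4}.$$
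This proves the claim. □

*Proof of the upper bounds on $I$ in Theorem 7.* For small $c$ we have $n\le\epsilon/c$. In the one-armed model, Lemma 10 shows that $E_1$ implies $H>n$. Applying Lemma 11 and letting $\rho\to1$ completes the proof of (b).

For (c), take $\lambda=1/2$. Suppose that arms 1 and 2 both satisfy $E_{1/2}$, and that every other arm has $M_m\le1/2$ for all $m$. The latter event has a positive probability independent of $c$, because a simple random walk with negative drift has a positive probability of never exceeding zero.

Suppose the policy stops with $N_1,N_2\le n$, say with $m=N_1\le N_2$. Let $\mu_1,\mu_2$ be the final means of these arms. The best mean $y$ among arms other than 1 lies between $\mu_2$ and $\mu_2\vee\frac12$.

- If $m<m_0$, case (i) of Lemma 10 applies, because $\mu_2$ either comes from fewer than $m_0$ samples or is within $\epsilon$ of $1/2$.
- If $m\ge m_0$, both $\mu_1$ and $y$ are within $b_m/2$ of $1/2$, and case (ii) applies.

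Either case contradicts optimality, so $H>n$. By independence and Lemma 11, $\limsup I\le64\pi^2/(3\rho^{12})$. Letting $\rho\to1$ proves (c). □

Lemma 10 also shows why a bound on the scale $c^{-2/3}$ must be probabilistic. Let each of $k\ge2$ uniform arms alternate successes and failures, so that $|M_m-\frac12|\le1/(2m+4)$. Apply the lemma to the least-sampled arm. By (7), the policy cannot stop until every arm has received more than $\epsilon/c$ samples. The worst-case order $1/c$ in Theorem 4(a) is thus attained on all arms at once.

## 5 Conclusion

The depth of optimal deliberation is at most of order $c^{-2/3}$ with high probability, for any number of independent arms with bounded i.i.d. samples and for any priors. For beta priors the tail is exponential in $c^2n^3$, with best general constant $8\pi^2/3$. The deterministic bound of Hay et al. marks the point at which the product in Theorem 4(b) reaches zero.

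Two questions remain open. For a fixed number $k\ge2$ of uniform arms, we have located the constant only between $8\pi^2/3$ and $64\pi^2/3$. Our comparisons also rely on independence between arms, so search trees in which one computation informs several actions will need a different argument.

## References

Bather, J. A. (1962). Bayes procedures for deciding the sign of a normal mean. *Proc. Cambridge Philos. Soc.* 58.

Berk, R. H., Brown, L. D., and Cohen, A. (1981). Properties of Bayes sequential tests. *Ann. Statist.* 9, 678–682.

Breakwell, J. and Chernoff, H. (1964). Sequential tests for the mean of a normal distribution II (large $t$). *Ann. Math. Statist.* 35, 162–173.

Chernoff, H. (1961). Sequential tests for the mean of a normal distribution. *Proc. Fourth Berkeley Symp.* 1, 79–91.

Chick, S. E. and Frazier, P. (2012). Sequential sampling with economics of selection procedures. *Management Science* 58.

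Chick, S. E., Li, Z., and Hong, L. J. (2026). Economics of selection in ranking & selection: Neither fixed-precision nor fixed-budget. arXiv:2611.13451.

Fudenberg, D., Strack, P., and Strzalecki, T. (2015). Stochastic choice and optimal sequential sampling. arXiv:1505.03342.

Harding, M. O. and Kandasamy, K. (2025). Balancing performance and costs in best arm identification. arXiv:2505.20583.

Hay, N. (2016). *Principles of Metalevel Control.* PhD thesis, University of California, Berkeley.

Hay, N., Russell, S., Tolpin, D., and Shimony, S. E. (2012). Selecting computations: Theory and applications. *Proc. UAI.* arXiv:1408.2048.

Mann, J. E. and Bratcher, T. L. (1979). On Bayes sequential tests regarding two Koopman–Darmois distributions: Bounds on the maximum sample size. *Ann. Statist.* 7, 1339–1344.

Mogulskii, A. A. (1974). Small deviations in a space of trajectories. *Theory Probab. Appl.* 19.

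Moriguti, S. and Robbins, H. (1962). A Bayes test of "$p\le1/2$" versus "$p>1/2$". *Rep. Statist. Appl. Res. JUSE* 9.

Puterman, M. L. (1994). *Markov Decision Processes.* Wiley.

Ray, S. N. (1965). Bounds on the maximum sample size of a Bayes sequential procedure. *Ann. Math. Statist.* 36.
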